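# ALIGNING FIXED-QUOTA GRPO WITH HALF AN EPISODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-relative policy optimization (GRPO) with one episode from each of $k$ task variants can move against mean success whenever $k\ge4$. Removing its normalization or abandoning the quotas restores alignment. We determine the sampling cost of keeping both. Our rule reruns one variant with probability below one half and deletes at most one episode from the update. Its mean is exactly a positive multiple of the success gradient, for every group size and every shared-parameter policy. With one deletion allowed, the least worst-case expected number of reruns is $\frac12-\Theta(k^{-2/3})$, and the constant $\frac12$ persists with $o(k)$ deletions. Reward-blind reruns, and adaptive sampling without deletion, require order $k$ repeated episodes. The rule retains the leading-order variance reduction of quotas and extends to sampling without replacement. A related rule handles graded rewards.

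## 1. Introduction

A *fixed-quota group* takes one episode from each of $k$ variants of a problem and standardizes their rewards together. Chojecki proved that such groups contain both reward values at least as often as groups whose variants are drawn independently. He also proved that, for $k\ge4$, their expected GRPO update can have negative inner product with the gradient of mean success. Among normalizers depending on the success count, only constant ones exclude this failure [1, Theorem 4.4 and Proposition 4.5]. His results offer two ways to obtain alignment: give up the normalization, or give up the quotas. We ask *how much additional sampling is needed to keep both*.

The answer is half an episode per group, however large the group. Occasionally select an episode with the minority outcome, run its variant once more, and delete the selected episode if the outcome repeats. With the right selection probability, which is always below $\frac12$, the misalignment cancels identically (Theorem 3.3). No rule that reruns variants and deletes $o(k)$ episodes has a smaller limiting cost (Theorem 4.1). Both ingredients matter: the cost becomes linear in $k$ if reruns cannot depend on rewards, or if sampling is adaptive but nothing is deleted (Theorems 4.1 and 4.3). The repaired update can have variance smaller than that of independent variant sampling by a factor of order $k$ (Proposition 5.1).

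GRPO is due to Shao et al. [2]. Its homogeneous binary-reward mean and implicit objective are established [3, 4], as are unnormalized alternatives [5, 6]. REINFORCE++ justifies batch normalization by a bias that vanishes in the limit, whereas our identity is exact at finite size [7]. Stratified GRPO normalizes within strata, and GRPODropout deletes and recenters rollouts from a single prompt [8, 9]. Lemma 2.2 is a routine extension of the heterogeneous formula in [1] and the single-prompt adaptive formula in [10]. Replacing one coordinate by an independent copy is the Efron–Stein device [11], and making a ratio estimator unbiased by changing how the sample is selected goes back to Lahiri [12]. These are supporting tools. The contributions are the rerun rule and the lower bounds on its cost.

## 2. Groups and sampling protocols

Fix $k\ge4$ variants of one base problem. Variant $v$ has a fixed binary verifier and a trajectory law $P_{\theta,v}$ that is positive and differentiable on a fixed finite support. An episode has reward $R$, success probability $p_v\in(0,1)$, and score $S=\nabla_\theta\log P_{\theta,v}$. The target is $J=\bar p=k^{-1}\sum_vp_v$. Since $\mathbb ES=0$ and $\mathbb E[RS]=\nabla p_v$,

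$$\mathbb E[f(R)S]=(f(1)-f(0))\nabla p_v. \tag{2.1}$$

We call $f(1)-f(0)$ the *increment* of the coefficient $f$.

Put $\sigma_m=\sqrt{m(k-m)}/k$. A normalizer is *admissible* if $d_m=\phi(\sigma_m)$ for $0<m<k$, where $\phi$ is positive and nondecreasing and $\phi(s)/s$ is nonincreasing. This includes the population standard deviation $d_m=\sigma_m$, Bessel's correction, and an added epsilon. A group with $M$ successes has advantages $A_i=(R_i-M/k)/d_M$, taken to be zero when $M\in\{0,k\}$. Define

$$u_m=\frac{k-m}{kd_m}\quad(0<m<k),\qquad u_k=0,\qquad a_m=u_{m+1}+u_{k-m}\quad(0\le m<k). \tag{2.2}$$

A success has advantage $u_M$ and a failure has advantage $-u_{k-M}$. Thus $a_m=a_{k-1-m}$ is the increment of $A_i$ when the other episodes contain $M_{-i}=m$ successes. For the population standard deviation, $u_m=\sqrt{(k-m)/m}$.

**Definition 2.1** (Protocol). A protocol draws a bounded number of fresh episodes in sequence. It chooses each variant $V_t$, and when to stop, from a private random seed and the preceding rewards. It returns $\widehat g=k^{-1}\sum_tC_tS_t$, where the coefficients $C_t$ are bounded functions of the seed and all observed rewards. It has no other access to the policy. It is *aligned* if $\nabla J^{\mathsf T}\mathbb E\widehat g\ge0$ for every policy family and parameter value.

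Write $C_t^{t,b}$ for the coefficient of episode $t$ in the run where its reward is set to $b\in\{0,1\}$ and the protocol then continues normally. The same superscript applies to other quantities in that run.

**Lemma 2.2** (Mean update of a protocol). *Every protocol satisfies*

$$\mathbb E\widehat g=\frac1k\sum_vh_v(p)\nabla p_v,\qquad h_v(p)=\sum_t\mathbb E_p\big[\mathbf 1\{V_t=v\}(C_t^{t,1}-C_t^{t,0})\big]. \tag{2.3}$$

*The $h_v$ are polynomials. The protocol is aligned if and only if they all equal one polynomial $c$ that is nonnegative on $[0,1]^k$. In that case $\mathbb E\widehat g=c(p)\nabla J$.*

*Proof.* Condition on the seed and the history before episode $t$. The rest of the run depends on that episode only through its reward, so (2.1) gives (2.3). Each transcript probability is a product of boundedly many factors $p_v$ and $1-p_v$. Hence the expression for $h_v$ is polynomial and remains meaningful on the closed cube.

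One-parameter policies with two responses realize any interior $p$ with arbitrary derivatives $z_v=p_v'$. Alignment therefore requires $(\sum_vz_v)(\sum_vh_vz_v)\ge0$ for all $z\in\mathbb R^k$. This holds precisely when $h$ is a nonnegative multiple of the all-ones vector. Continuity extends the conclusion to the boundary, and the converse is immediate. □

We call $c$ the *multiplier*. If a protocol never draws a variant twice, then $h_v$ does not depend on $p_v$, so alignment forces $c$ to be constant. Any aligned update whose scale responds to difficulty must therefore sometimes repeat a variant.

## 3. Finite-group updates with one rerun

For $1\le m<k/2$, put

$$\rho_m=\frac{m(a_{m-1}-a_m)}{u_m}. \tag{3.1}$$

**Definition 3.1** (Minority rerun). Draw one episode per variant, compute the advantages, and let $m=\min\{M,k-M\}$. If $0<m<k/2$, then with probability $\rho_m$:

1. Select uniformly one of the $m$ episodes with the minority reward.
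2. Draw one fresh episode from the same variant.
3. If the two rewards agree, set the selected episode's advantage to zero.

Return $\widehat g_*=k^{-1}\sum_{i=1}^kA_iS_i$ with the resulting advantages. The other advantages are not recomputed, and the rerun contributes no score.

**Lemma 3.2** (Rerun probabilities). *Let $1\le m<k/2$ and $x=m/(k-m)$. Every admissible normalizer satisfies*

$$0\le\rho_m\le\frac12-\frac{(1-x)^2}{6m}-\frac{x^2}4\le\frac12-\frac1{24k^{2/3}}. \tag{3.2}$$

*For the population standard deviation, also $\rho_m\ge\frac12-\frac2m-\frac{x^2}2$.*

*Proof.* Let $n=k-m$. Substituting (2.2) and using $d_j=d_{k-j}$ gives

$$\rho_m=x(n-1)\Big(1-\frac{d_m}{d_{m+1}}\Big)+x(m-1)\Big(\frac{d_m}{d_{m-1}}-1\Big), \tag{3.3}$$

where the second term is absent at $m=1$. Admissibility gives $1\le d_{j+1}/d_j\le\sigma_{j+1}/\sigma_j$ for $1\le j\le m$. Thus $\rho_m$ is nonnegative and is largest for $d=\sigma$, which we now assume. In that case

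$$\frac{d_{m+1}^2}{d_m^2}=1+y,\quad y=\frac{n-m-1}{mn},\qquad \frac{d_m^2}{d_{m-1}^2}=1+z,\quad z=\frac{n-m+1}{(m-1)(n+1)}.$$

Put $y'=(1-x)/m$, so that $0\le y\le y'\le1$. Then

$$1-(1+y)^{-1/2}\le\frac{y'}{2+y'}\le\frac{y'}2-\frac{y'^2}6.$$

The first term of (3.3) is therefore at most $(1-x)/2-(1-x)^2/(6m)$. Since $\sqrt{1+z}-1\le z/2$, the second is at most $\frac x2(1-\frac m{n+1})\le x/2-x^2/4$. This proves the middle inequality in (3.2).

If $x>1/2$, the two subtracted terms in (3.2) total at least $1/16$. Otherwise they total at least $1/(24m)+m^2/(4k^2)$. Comparing $m$ with $k^{2/3}$ proves the last inequality.

The lower bound is trivial at $m=1$. For $m\ge2$, use $1-(1+y)^{-1/2}\ge y/2-3y^2/8$ and $\sqrt{1+z}-1\ge z/2-z^2/8$, with $y\le1/m$ and $z\le1/(m-1)$. The two terms of (3.3) are at least

$$\frac{1-x}2-\frac1n-\frac3{8m}\qquad\text{and}\qquad\frac x2-\frac{x^2}2-\frac1{4m}.$$

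Add them and use $n>m$. □

Nonnegativity of $\rho_m$ shows that the symmetric sequence $a_m$ is nonincreasing up to its middle. Define

$$\gamma_m=\begin{cases}a_m,&m\le k/2,\\ a_{m-1},&m\ge k/2.\end{cases} \tag{3.4}$$

The cases agree at $m=k/2$, and $\gamma_m=\min\{a_{m-1},a_m\}$ for $0<m<k$.

**Theorem 3.3** (Exact alignment). *For every admissible normalizer and every policy family,*

$$\mathbb E\widehat g_*=c_*(p)\nabla J,\qquad c_*(p)=\mathbb E_p\gamma_M>0. \tag{3.5}$$

*The rule uses at most one rerun and one deletion. Conditional on any group, its rerun probability is at most $\frac12-\frac1{24}k^{-2/3}$.*

*Proof.* Attach to each variant an independent spare reward $R_i'$, revealed only if that variant is rerun. Fix $i$, and condition on $R_i'$ and on the other group rewards, with $M_{-i}=j$. These are independent of episode $i$. We compute the increment of its coefficient, averaged over the rule's random choices. Without deletion the increment would be $a_j$.

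Suppose $R_i'=1$. Episode $i$ can be deleted only if $R_i=1$ and $j+1<k/2$. Deletion then has probability $\rho_{j+1}/(j+1)$ and removes the advantage $u_{j+1}$. By (3.1), it lowers the increment by $a_j-a_{j+1}$. The increment is thus $a_{j+1}$ if $j+1<k/2$, and $a_j$ otherwise. In both cases it equals $\gamma_{j+1}$.

Suppose $R_i'=0$. Deletion requires $R_i=0$ and $j>k/2$. It then has probability $\rho_{k-j}/(k-j)$ and removes the advantage $-u_{k-j}$. This lowers the increment by $a_{k-j-1}-a_{k-j}=a_j-a_{j-1}$. The increment is $a_{j-1}$ if $j>k/2$, and $a_j$ otherwise. In both cases it equals $\gamma_j$.

By (2.1), episode $i$ contributes

$$k^{-1}\,\mathbb E\big[\gamma_{M_{-i}+R_i'}\big]\nabla p_i.$$

For every $i$, the count $M_{-i}+R_i'$ has the law of $M$. Summing proves (3.5), and Lemma 3.2 gives the cost. □

The proof also permits a quota list containing repetitions, with $J$ weighted accordingly. The multiplier keeps GRPO's dependence on difficulty. For the population standard deviation it equals $\sqrt{k-1}$ at $p=0$, and Proposition 5.1 recovers the usual large-group scale $1/\sqrt{\bar p(1-\bar p)}$.

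## 4. The sampling cost of alignment

Use the population standard deviation in this section and the next. A *rerun rule* is a protocol that first draws one episode per variant and then makes any bounded number of adaptive reruns. It returns $k^{-1}\sum_{i=1}^k\lambda_iA_iS_i$ with $\lambda_i\in[0,1]$, so it may shrink or delete the original advantages. Its *cost* $\tau$ is the supremum over $p$ of the expected number of reruns. It has *deletion budget* $L$ if $\mathbb E_p\sum_i(1-\lambda_i)\le L$ for all $p$. Both expectations are polynomials, so their bounds extend to the closed cube. A rule is *reward-blind* if the seed alone determines which variants it reruns; its weights may still depend on all rewards.

**Theorem 4.1** (Half an episode is optimal). *For every integer $L\ge1$, an aligned rerun rule with deletion budget $L$ has*

$$\tau\ge\frac12-32\Big(\frac Lk\Big)^{2/3}. \tag{4.1}$$

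*Consequently the infimal cost $\tau_k^*$ of alignment with one deletion satisfies*

$$\frac12-32k^{-2/3}\le\tau_k^*\le\frac12-\frac1{24}k^{-2/3}.$$

*If the rule is reward-blind and $k\ge216L$, then $\tau\ge k/(768L)$.*

*Proof.* We compare the multiplier $c$ at adjacent vertices of the cube. For $r\in\{0,1\}^k$, let $q_i(r)$ be the probability that variant $i$ is rerun when $p=r$, and put $\ell_i(r)=\mathbb E_r(1-\lambda_i)$. Then $\sum_iq_i(r)\le\tau$ and $\sum_i\ell_i(r)\le L$.

Let $r$ have $m$ ones, including coordinate $i$, and put $r'=r-e_i$. Lemma 2.2, applied to $h_i$, gives

$$c(r)=u_m\alpha+u_{k-m+1}\beta,\qquad c(r')=u_m\alpha'+u_{k-m+1}\beta'. \tag{4.2}$$

Here $\alpha,\alpha'$ are the means of $\lambda_i$ under $r,r'$ when the group reward $R_i$ is set to one. The means $\beta,\beta'$ are defined by setting it to zero. Two of these four runs are unaltered, so $\alpha=1-\ell_i(r)$ and $\beta'=1-\ell_i(r')$. With the same seed and the same imposed reward, the runs under $r$ and $r'$ coincide unless variant $i$ is rerun. Hence

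$$|\alpha-\alpha'|\le q_i(r),\qquad|\beta-\beta'|\le q_i(r').$$

Now choose the edge $(r,r')$ uniformly between levels $m$ and $m-1$. Each endpoint is uniform on its level. The index $i$ is uniform among the $m$ ones of $r$, and also among the $k-m+1$ zeros of $r'$. Let $\Gamma_m$ be the mean of $c$ on level $m$, and define

$$w_m=\frac{u_m}m+\frac{u_{k-m+1}}{k-m+1},\qquad\varepsilon_m=\mathbb E\big[u_mq_i(r)+u_{k-m+1}q_i(r')\big]\le\tau w_m.$$

Averaging (4.2) yields

$$\Gamma_{m-1}-\Gamma_m\le\varepsilon_m,\qquad\Gamma_m\ge a_{m-1}-Lw_m-\varepsilon_m,\qquad\Gamma_{m-1}\le a_{m-1}.$$

For an integer $1\le j\le k/8$, telescope from level $j$ to level $2j$ to obtain

$$\sum_{m=j}^{2j}(a_{m-1}-a_m)\le Lw_j+\sum_{m=j}^{2j}\varepsilon_m. \tag{4.3}$$

On this range, $x=m/(k-m)\le\min\{1/3,3j/k\}$. Since $u_{k-m+1}/(k-m+1)\le u_{k-m}/(k-m)=x^2u_m/m$, we have $w_m\le(1+x^2)u_m/m$. Lemma 3.2 therefore gives

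$$a_{m-1}-a_m=\frac{\rho_mu_m}m\ge\Big(\rho_m-\frac{x^2}2\Big)w_m\ge\Big(\frac12-\frac2j-\frac{9j^2}{k^2}\Big)w_m.$$

Moreover $w_j\le\frac{10}9\sqrt k\,j^{-3/2}$ and $w_m\ge\sqrt{3k/4}\,(2j)^{-3/2}$, so $w_j\le4w_m$. Dividing (4.3) by $\sum_{m=j}^{2j}w_m$ and using $L\ge1$ gives

$$\max_{j\le m\le2j}\frac{\varepsilon_m}{w_m}\ge\frac12-\frac{6L}j-\frac{9j^2}{k^2}. \tag{4.4}$$

The left side is at most $\tau$. If $(L/k)^{1/3}>1/8$, then (4.1) is trivial. Otherwise take $j=\lceil\frac12(Lk^2)^{1/3}\rceil\le(Lk^2)^{1/3}\le k/8$. The two error terms total at most $21(L/k)^{2/3}$, proving (4.1). Theorem 3.3 gives the upper bound on $\tau_k^*$.

For a reward-blind rule, $q_i$ does not depend on the vertex, and the direction of a uniform edge is uniform among all $k$ coordinates. Thus, for $j\le m\le2j$,

$$\varepsilon_m\le a_{m-1}\tau/k\le2u_m\tau/k\le(4j\tau/k)w_m.$$

With $j=24L\le k/9$, (4.4) gives $4j\tau/k\ge\frac12-\frac14-\frac19>\frac18$, proving the last assertion. □

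For bounded $L$ the reward-blind order is attained: rerun every variant in advance and consult only the rerun required by Definition 3.1. The restriction $\lambda_i\in[0,1]$ is essential to the constant $\frac12$. Rerunning with probability $\delta\rho_m$, for $0<\delta<1$, and replacing deletion by the weight $1-1/\delta$ preserves (3.5). That rule, however, sometimes penalizes a success, with a weight that diverges as $\delta\to0$.

Minority rerun also has an exact optimality property at every group size.

**Proposition 4.2** (Largest aligned multiplier). *Every aligned rerun rule that reruns each variant at most once has $c(p)\le c_*(p)$ for all $p$, whatever its cost and deletion budget.*

*Proof.* In (2.3), at most one unaltered reward from variant $i$ enters $h_i$. Thus $c=h_i$ is affine in $p_i$ for every $i$, and $c(p)=\mathbb E_p\,c(R_1,\dots,R_k)$. At a vertex with $m$ ones, (4.2) gives $c\le a_{m-1}$ if $m>0$ and $c\le a_m$ if $m<k$. Hence $c(R_1,\dots,R_k)\le\gamma_M$. □

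One could instead leave every advantage intact and choose the group's variants adaptively. Let $X$ be the number of variants omitted from a group of $k$ episodes, which is also its number of repeated draws. Independent uniform sampling is aligned [1, Proposition 4.5] and has $\mathbb EX=k(1-1/k)^k\sim k/e$. Adaptivity cannot improve this order.

**Theorem 4.3** (Adaptive sampling without deletion). *Suppose an aligned protocol draws exactly $k$ episodes and uses their unmodified advantages. Then $\sup_p\mathbb E_pX\ge k/7-2$.*

*Proof.* Write the supremum as $ky$. Let $N_v$ count the draws of variant $v$, and put

$$\Gamma=\frac1k\sum_vc(e_v),\qquad D_v=\mathbb E_{e_v}\sqrt{N_v(k-N_v)}.$$

At $p=e_v$ we have $M=N_v$. Each increment in (2.3) is the sum of two nonnegative terms, $u_{M^{t,1}}$ and $u_{k-M^{t,0}}$.

First evaluate $c(e_v)=h_v(e_v)$. Setting a reward from $v$ to one does not alter the run, so the first terms sum in expectation to $D_v$. Therefore

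$$c(e_v)\ge D_v\ge u_1\,\mathbb P_{e_v}(0<N_v<k).$$

The runs at $e_v$ and at $0$ agree until $v$ is first drawn. Hence $\sum_v\mathbb P_{e_v}(N_v=0)=\mathbb E_0X\le ky$. Also $\sum_v\mathbb P_{e_v}(N_v=k)\le\sum_v\mathbb P(V_1=v)=1$. Consequently

$$\Gamma\ge u_1(1-y-1/k). \tag{4.5}$$

Next evaluate $(k-1)c(e_v)=\sum_{i\ne v}h_i(e_v)$. Setting a reward from another variant to zero does not alter the run, so the second terms sum in expectation to $D_v\le c(e_v)$. Setting that reward to one gives advantage $u_1$ if the altered run omits $v$, and at most $u_2$ otherwise. This omission has the same probability at $e_v$ as at $0$. Summing over $v$ and $t$ gives

$$k(k-2)\Gamma\le k^2u_2+(u_1-u_2)\sum_t\mathbb E_0X^{t,1}. \tag{4.6}$$

The altered run at $0$ observes a single success, at time $t$. When all $p_v=1/k$, the reward sequence is independent of the seed and has this form with probability $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Therefore $\sum_t\mathbb E_0X^{t,1}\le ek\cdot ky$.

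Put $s=u_2/u_1<2^{-1/2}$. Combining (4.5) and (4.6) gives

$$(1-s)(1-ey)\le y+3/k.$$

If $y\ge1/e$, the claim holds. Otherwise $1-s>1/(2+\sqrt2)$ gives $(2+\sqrt2+e)ky\ge k-3(2+\sqrt2)$, which implies $ky\ge k/7-2$. □

## 5. Variance and exact computations

Quotas remove the variance caused by random variant counts. One deletion is too small to undo this gain. Let $\widehat g_{\rm iid}$ be the ordinary GRPO update with independent uniform variants, and put

$$\sigma=\sqrt{\bar p(1-\bar p)},\qquad\psi=\frac{(R-\bar p)S}\sigma-\frac{(1-2\bar p)R}{2\sigma^3}\nabla J.$$

For a uniform variant $V$, define the within-variant variance $W=\mathbb E\operatorname{tr}\operatorname{Cov}(\psi\mid V)$ and the between-variant variance $B=\operatorname{tr}\operatorname{Cov}(\mathbb E[\psi\mid V])$.

**Proposition 5.1** (The quota gain is retained). *Suppose $\|S\|\le S_0$ and $\bar p\in[\delta,1-\delta]$, with $\delta>0$. Both $\widehat g_*$ and $\widehat g_{\rm iid}$ have mean $\nabla J/\sigma+O(k^{-1})$, while*

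$$\operatorname{tr}\operatorname{Cov}\widehat g_*=\frac Wk+O(k^{-3/2}),\qquad\operatorname{tr}\operatorname{Cov}\widehat g_{\rm iid}=\frac{W+B}k+O(k^{-3/2}).$$

*If $W=0$, the first variance is $O(k^{-2})$. The constants depend only on $S_0$ and $\delta$.*

*Proof.* Let $\bar Z$ be the group mean of $(R,S,RS)$. Under either design its expectation is $z=(\bar p,0,\nabla J)$. The update before deletion is $F(\bar Z)$, where $F(r,s,t)=(t-rs)/\sqrt{r(1-r)}$, set to zero at $r\in\{0,1\}$. Its norm is at most $S_0$, because $\sum_iA_i^2\le k$.

Taylor's theorem on $|r-\bar p|\le\delta/2$, and boundedness elsewhere, show that the remainder after linearization at $z$ is $O(\|\bar Z-z\|^2)$. Independence of the bounded summands gives $\mathbb E\|\bar Z-z\|^4=O(k^{-2})$, so the remainder has $L^2$ norm $O(k^{-1})$. The linear term is the centered group mean of $\psi$. Its covariance trace is $W/k$ under quotas and $(W+B)/k$ under independent sampling.

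With $m=\min\{M,k-M\}\ge1$, the deleted term has squared norm at most $S_0^2k^{-2}(k/m)$. Chebyshev's inequality gives $\mathbb P(m<k\delta/2)\le1/(k\delta^2)$, so $\mathbb E[k/m;\,m\ge1]\le2/\delta+1/\delta^2$. The deleted term therefore also has $L^2$ norm $O(k^{-1})$. Cauchy–Schwarz gives all the assertions. □

For two-response policies with all $p_v=1/2$, we have $\psi=2\nabla p_V$ and hence $W=0$. If the variant gradients have dispersion bounded away from zero, the two exactly aligned estimators differ in variance by a factor of at least order $k$.

The counterexample in [1, Section 5] gives a finite check. It has two-response policies with $\operatorname{logit}p_i=\theta-\log9$ for $i\le3$ and $\operatorname{logit}p_4=-53\theta/50$. At $\theta=0$, $J'=1/800$. Here

$$\rho_1=\frac23-\frac1{\sqrt3},\qquad c_*=0.365\sqrt3+0.635\Big(1+\frac1{\sqrt3}\Big).$$

TABLE 1. Update moments for the four-variant example. The first two rows are from [1].

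| Design | Mean episodes | Mixed-group probability | $\mathbb E\widehat g$ | $\mathbb E\widehat g^2$ |
|---|---|---|---|---|
| Independent variants | 4 | 0.5888 | +0.002072243 | 0.049379766 |
| Fixed quota | 4 | 0.6350 | −0.001228680 | 0.031611469 |
| Quota with minority rerun | 4.0447 | 0.6350 | +0.002042270 | 0.030936685 |

Up to symmetry there are four deletion events, with probabilities $\rho_1$ times $0.18225$, $0.01215$, $0.01215$, and $0.00025$. They change $4\widehat g/\sqrt3$ from $(-0.43,\,0.79,\,157/300,\,0.37)$ to $(0.10,\,-0.11,\,127/300,\,0.90)$. These values give the last row, whose mean agrees with $c_*/800$.

Since $|J''|<0.1$, Taylor's theorem for the step $10^{-4}\widehat g$ places $10^{10}\mathbb E\Delta J$ in $[2.39,2.71]$ with reruns and in $[-1.70,-1.37]$ without them. In this example, more mixed groups, lower variance, and improvement coexist at about 1.1% additional sampling.

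## 6. Random groups, graded rewards, and scope

When there are $N>k$ variants, a group may be a random $k$-subset $G$ with a fixed law. Let $\omega_v=\mathbb P(v\in G)>0$ and $J=k^{-1}\sum_v\omega_vp_v$. The design is *negatively associated* if increasing functions of disjoint sets of inclusion indicators have nonpositive covariance.

**Proposition 6.1** (Sampling without replacement). *For every negatively associated design and admissible normalizer, the variant in step 2 of Definition 3.1 can be chosen so that (3.5) holds, with the same cost bound. For uniform $G$, draw a uniform label from all $N$ variants. Use that label if it lies outside $G$, and use the selected episode's variant otherwise.*

*Proof.* For each $v$, it suffices to choose a variant $V'$, independently of the episodes given $G$, so that conditional on $v\in G$ the set $(G\setminus\{v\})\cup\{V'\}$ has the unconditional law of $G$. The increment calculation in Theorem 3.3 then gives variant $v$ the contribution $k^{-1}\omega_v\mathbb E[\gamma_M]\nabla p_v$.

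If $\omega_v=1$, take $V'=v$. Otherwise negative association gives

$$\mathbb E[f(G\setminus\{v\})\mid v\in G]\le\mathbb E[f(G)\mid v\notin G]$$

for every increasing $f$. Strassen's theorem states that such domination on a finite partially ordered set admits an ordered coupling [13]. The first set can therefore be coupled inside the second, which has exactly one additional element. Independently take $V'$ to be that element with probability $1-\omega_v$, and $V'=v$ otherwise. This reproduces the law of $G$. For uniform subsets the additional element can be taken uniform outside $G$, giving the stated rule. □

The coupling is a standard instance of stochastic covering [14].

Finally, return to fixed quotas and allow rewards in $[0,1]$, which the group theorem of [1] excludes. Let $J$ be mean reward, $s$ the group's population standard deviation, and $A_i=(R_i-\bar R)/s$. The update is zero, with no reruns, when $s=0$. Let $s_i$ be the standard deviation after replacing $R_i$ by the reward of a rerun.

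**Proposition 6.2** (Graded rewards). *Draw independent uniform variables $U_i\in[0,1]$, and retain episode $i$ exactly when $U_i\le s/\sqrt{s_i^2+1/k}$. Then*

$$\mathbb E\widehat g=\frac{k-1}k\,\mathbb E\big[(s^2+1/k)^{-1/2}\big]\nabla J.$$

*Conditional on a group with $s>0$, the rule can be implemented with at most $s^{-2}$ expected reruns, and deletes only episodes whose variants it reruns.*

*Proof.* The identity $s^2=k^{-2}\sum_{i<j}(R_i-R_j)^2$ gives $|s_i^2-s^2|\le1/k$. The retention threshold therefore lies between $(1+2/(ks^2))^{-1/2}$ and $1$. A rerun is needed only if $U_i$ exceeds the lower endpoint, which has probability at most $1/(ks^2)$.

Averaging over $U_i$ gives episode $i$ the coefficient

$$\frac{k-1}k\,(R_i-\bar R_{-i})\,(s_i^2+1/k)^{-1/2},$$

including when $s=0$, where $\bar R_{-i}$ is the mean of the other rewards. The pair $(\bar R_{-i},s_i)$ is independent of episode $i$, and $s_i$ has the law of $s$. The identities $\mathbb ES_i=0$ and $\mathbb E[R_iS_i]=\nabla\mathbb ER_i$ finish the proof. □

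The results concern on-policy sequence scores and first-order alignment, without clipping, length weighting, or a KL term. The multiplier belongs to one normalization pool, so separately normalized base problems are still reweighted against each other. The lower bounds apply to protocols that use only their own rewards; scales carried over from earlier groups lie outside this model. No optimality is claimed for graded rewards, and no language-model experiment is reported.
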